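# Local asymptotic normality for a sampled diffusion with internal variables: the critical sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a degenerate diffusion in which a noisy periodic signal drives an adjustable variable, which in turn drives internal variables, as in the stochastic Hodgkin–Huxley model. For a known starting point, a continuous record of the adjustable variable is as informative as a record of the whole system. We determine when this remains true for samples of mesh $\Delta_n\to0$ on $[0,n]$. If the volatility of the input is not constant, no information is lost. If it is constant, the critical regime is $n\Delta_n\to\lambda$. We prove Local Asymptotic Normality (LAN) of the exact likelihood, jointly in shape and periodicity, for all $\lambda\in[0,\infty]$, with a Fisher Information in closed form. For Ornstein–Uhlenbeck input, even an infinite record of mesh $\Delta$ carries only information of order $1/\Delta$ about the mean level of the signal, and we find the constant.

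**Keywords:** local asymptotic normality, degenerate diffusion, partial observation, high-frequency sampling, periodic drift

## 1 The model and the question

Let $V\subset\mathbb R^L$ be compact and convex, let $W$ be a one-dimensional Brownian Motion, and let $\Phi=(X,Y,Z)$ solve

$$
\begin{aligned}
dX_t&=f(X_t,Y_t)\,dt+dZ_t,\\
dY_t&=g(X_t,Y_t)\,dt,\\
dZ_t&=[S(t)+b(Z_t)]\,dt+\sigma(Z_t)\,dW_t
\end{aligned}\tag{1.1}
$$

in $\mathbb R\times V\times\mathbb R$, starting from $(x_0,y_0,z_0)$. We call $X$ the adjustable variable, $Y$ the internal variables and $Z$ the external variable. The signal $S(t)=S_\vartheta(t/T)$ has an unknown periodicity $T$ and an unknown shape $\vartheta$ in an open set $\Theta\subset\mathbb R^D$.

**Example 1.1.** In the stochastic Hodgkin–Huxley model of Höpfner, Löcherbach and Thieullen [13], $X$ is the membrane potential of a neuron, and it is the only measurable variable. Here $V=[0,1]^3$,

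$$
f(x,y)=-36y_1^4(x+12)-120y_2^3y_3(x-120)-0.3(x-10.6),
$$

and $g_i(x,y)=\alpha_i(x)(1-y_i)-\beta_i(x)y_i$, with the positive analytic rates listed in [10, Example 1.1]. The input is of Ornstein–Uhlenbeck type if $\sigma$ is constant and $b(z)=-\beta z$ with $\beta>0$.

Holbach [10] proved LAN for continuous observation of (1.1) on $[0,n]$, with local scales $n^{-1/2}$ for $\vartheta$ and $n^{-3/2}$ for $T$. He also showed that it suffices to observe $X$: one solves the equation for $Y$ and then computes

$$
Z_t=z_0+X_t-x_0-\int_0^tf(X_s,Y_s)\,ds.\tag{1.2}
$$

Höpfner [12] relies on the same reduction. Since actual recordings are discrete, we ask **how often $X$ must be sampled for this reduction to survive, and what is lost otherwise.**

A heuristic explains the difficulty. Between two samples at distance $\Delta$, the unobserved area under $X$ has variance close to $\sigma^2\Delta^3/12$. These errors accumulate in (1.2), and nothing damps them. At time $n$ the error in $Z$ has order $\Delta\sqrt n$, whereas local alternatives change the drift by $n^{-1/2}$. The two are comparable when $n\Delta$ has order one. Under the assumptions of Section 2 we prove:

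> **Result 1.** If $\sigma$ is constant and $n\Delta_n\to\lambda\in[0,\infty]$, the samples of $X$ have the LAN property with an explicit Fisher Information $\mathcal I_\lambda$. Nothing is lost for $\lambda=0$. In Example 1.1 with Ornstein–Uhlenbeck input, information about the mean level of the signal is lost for every $\lambda>0$.

> **Result 2.** For Ornstein–Uhlenbeck input, the local scale for the mean level is $\sqrt\Delta$ for every record much longer than $1/\Delta$, including an infinite one.

> **Result 3.** If $\sigma$ is not constant, nothing is lost, however slowly $\Delta_n$ tends to zero.

These are Theorems 2.1, 2.2 and 2.3.

In terms of the number $N=n/\Delta$ of samples, $n\Delta\to0$ is the classical design condition $N\Delta^2\to0$ for Euler contrasts [6]. For fully observed elliptic diffusions this condition is an artefact of the approximation: Gobet [9] obtains LAN with the drift information of continuous observation without it. Cheng [2, Proposition 3.5] recently showed that sampling also costs no drift information in hidden switching diffusions, whose filter is exponentially stable. The likelihood expansions for partially observed degenerate diffusions in [7, 8] concern volatility parameters on a fixed horizon. For (1.1), the design condition turns out to be sharp for the exact likelihood.

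For linear Gaussian systems, the underlying mechanism is a moving average root near one in the sampled process; see [1] for high-frequency sampling and [4] for inference near such a root. We know of no earlier result of this kind for nonlinear systems.

## 2 Main results and examples

Fix the true parameter $(\vartheta,T)$ and denote the corresponding law by $\mathbb P$. The following assumptions are in force throughout.

- **(A0) Smoothness:** The functions $f,g$ are smooth, and they and each of their derivatives are bounded by some $Ce^{C|x|}$ on $\mathbb R\times V$. The functions $b,\sigma$ are smooth with bounded derivatives of every positive order, and $0<\inf\sigma\le\sup\sigma<\infty$. The map $(\vartheta,s)\mapsto S_\vartheta(s)$ is smooth and 1-periodic in $s$.
- **(A1) Solvability:** For every parameter and starting point, (1.1) has a unique non-exploding strong solution.
- **(A2) Contracting internal dynamics:** For every continuous path $x$, the equation $\dot y=g(x_t,y)$ leaves $V$ invariant. There is $\kappa>0$ such that $w^\top g_yw\le-\kappa|w|^2$ on $\mathbb R\times V$ for all $w\in\mathbb R^L$.
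- **(A3) Geometric ergodicity:** Under the true parameter, the chain $(\Phi_{jT})_j$ has an invariant law $\mu$. When it starts from $(x,y,z)$, its law at step $j$ is within $Ce^{C(|x|+|z|)}\varrho^j$ of $\mu$ in total variation, where $\varrho<1$.
- **(A4) Moments:** $\sup_t\mathbb E\exp\big(c\sup_{t\le s\le t+1}|\Phi_s|\big)<\infty$ for every $c>0$.

Let $\mathbb P_\mu$ be the law with $\Phi_0\sim\mu$. For a process $U$, put $\langle U\rangle=T^{-1}\int_0^T\mathbb E_\mu U_t\,dt$. Functions of $(t,z)$ inside these brackets are evaluated at $(t,Z_t)$.

For $h=(h_\vartheta,h_T)\in\mathbb R^{D+1}$ and $\tau\in[0,1]$ set

$$
s_h(t,\tau)=h_\vartheta^\top\nabla_\vartheta S_\vartheta(t/T)-h_T\,\tau\,T^{-2}S_\vartheta'(t/T).
$$

The Fisher Information of [10] is the matrix $\mathcal I$ with $h^\top\mathcal Ih=\int_0^1\langle s_h^2/\sigma^2\rangle\,d\tau$.

Let $\Psi(t,s)$ be the fundamental matrix of $\dot w=g_y(X_t,Y_t)w$, and define

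$$
\Gamma_s=f_x(X_s,Y_s)+\Big(\int_s^\infty f_y(X_t,Y_t)\Psi(t,s)\,dt\Big)g_x(X_s,Y_s).\tag{2.1}
$$

This is the total effect on the integral in (1.2) of a unit of area added to $X$ at time $s$. Put

$$
\gamma=\langle\Gamma^2\rangle,\qquad k=\langle (b')^2\rangle .
$$

By (A2) and (A4), $\gamma$ is finite. If $\sigma$ is constant, then $k>0$, because $Z_t$ has full support and (A3) excludes constant $b$.

Define the $2\times(D+1)$ matrix $\mathsf C$ by

$$
\mathsf Ch=(c_0,c_1)^\top,\qquad\text{where}\quad c_h(\tau):=\langle s_h(\cdot,\tau)\,b'\rangle=c_0+c_1\tau .
$$

Finally, let

$$
M(r)=\begin{pmatrix}\dfrac{\tanh r}{r}&\dfrac{1-1/\cosh r}{r^2}\\[2mm]\dfrac{1-1/\cosh r}{r^2}&\dfrac{r-\tanh r}{r^3}\end{pmatrix},\qquad M(0)=\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix},\qquad M(\infty)=0 .
$$

The observations are $\mathcal X_{\Delta,H}=\sigma(X_{j\Delta}:j\Delta\le H)$. Let $\Delta_n\to0$, $\mathcal X_n=\mathcal X_{\Delta_n,n}$ and $\delta_n=\operatorname{diag}(n^{-1/2},\dots,n^{-1/2},n^{-3/2})$. We say that *the samples are LAN with information $\mathcal I_*$* if there are $\mathcal X_n$-measurable $\mathcal S_n$, converging in law under $\mathbb P$ to $\mathcal N(0,\mathcal I_*)$, such that

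$$
\log\frac{d\mathbb P^{(\vartheta,T)+\delta_nh_n}|_{\mathcal X_n}}{d\mathbb P|_{\mathcal X_n}}=h_n^\top\mathcal S_n-\tfrac12h_n^\top\mathcal I_*h_n+o_{\mathbb P}(1)
$$

for every bounded sequence $(h_n)$. We allow $\mathcal I_*$ to be singular.

**Theorem 2.1 (Constant volatility).** *Let $\sigma$ be constant and $n\Delta_n\to\lambda\in[0,\infty]$. If $\lambda=\infty$, assume $\gamma>0$. Then the samples are LAN with information*

$$
\mathcal I_\lambda=\mathcal I-\frac1{\sigma^2k}\,\mathsf C^\top\big(M(0)-M(r)\big)\mathsf C,\qquad r=\lambda\sqrt{k\gamma/12}.
$$

*For $r>0$ the matrix $M(0)-M(r)$ is positive definite, so information is lost exactly in the directions $h$ with $\mathsf Ch\ne0$.*

**Theorem 2.2 (Records of unlimited length).** *Let $\sigma$ be constant and $\gamma>0$. Let $\Delta\to0$, and let $H=H_\Delta\in(0,\infty]$ satisfy $H\Delta\to\infty$. Denote by $\mathcal L_H(\eta)$ the likelihood ratio on $\mathcal X_{\Delta,H}$ obtained by replacing $z_0$ with $z_0+\eta\sqrt\Delta$. There are $\mathcal X_{\Delta,H}$-measurable $\mathcal S_\Delta$, converging in law to $\mathcal N(0,\mathcal K)$, such that for bounded $\eta_\Delta$*

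$$
\log\mathcal L_H(\eta_\Delta)=\eta_\Delta\mathcal S_\Delta-\tfrac12\eta_\Delta^2\mathcal K+o_{\mathbb P}(1),\qquad\mathcal K=\frac1{\sigma^2}\sqrt{\frac{12k}\gamma}.
$$

*If $b(z)=-\beta z$, the same holds when $z_0$ is fixed and $S$ is replaced with $S+\eta\sqrt\Delta$, with information*

$$
\frac{\mathcal K}{\beta^2}=\frac1{\beta\sigma^2}\sqrt{\frac{12}\gamma}.
$$

For $H=\infty$, the likelihood ratio means the density of the absolutely continuous part.

**Theorem 2.3 (Non-constant volatility).** *If $\sigma$ is not constant, the samples are LAN with information $\mathcal I$ for every sequence $\Delta_n\to0$.*

**Example 2.4.** For Ornstein–Uhlenbeck input, let $m(\vartheta)=\int_0^1S_\vartheta(s)\,ds$. Theorem 2.1 becomes

$$
h^\top\mathcal I_\lambda h=h^\top\mathcal Ih-\frac1{\sigma^2}\Big(1-\frac{\tanh r}r\Big)\big(h_\vartheta^\top\nabla m(\vartheta)\big)^2,\qquad r=\beta\lambda\sqrt{\gamma/12}.
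$$

The samples retain the fraction $\tanh(r)/r$ of the information about an additive constant in the signal. A continuous record of length $H$ has information $H/\sigma^2$ about this constant. By Theorem 2.2, an infinite sampled record is therefore asymptotically worth a continuous record of length $\sqrt{12/\gamma}/(\beta\Delta)$.

**Example 2.5.** Consider Example 1.1 with Ornstein–Uhlenbeck input and a real analytic signal.

1.) Assumptions (A0) and (A2) follow from the form of the rates, since $\inf(\alpha_i+\beta_i)>0$. For (A1), see [10]. As $f$ is affine in $x$ with slope at most $-0.3$,

$$
|X_t-Z_t|\le e^{-0.3t}|x_0-z_0|+C\int_0^te^{-0.3(t-s)}(1+|Z_s|)\,ds .
$$

Together with the Gaussian tails of $Z$, this gives (A4). Positive Harris recurrence is proved in [13], and the ergodicity is exponential by [11, Remark 2.4]. The last display shows that $1+|x-z|+K|z|$ can serve as Lyapunov function for large $K$. Hence (A3) holds.

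2.) We show that $\gamma>0$. Denote the integral in (2.1) by $\pi_s$, and put $G(x,s)=f(x,Y_s)+\pi_sg(x,Y_s)$. This function is analytic in $x$, and all its $x$-derivatives are $C^1$ in $(x,s)$. Suppose $\gamma=0$, so that $\partial_xG(X_s,s)=0$ for all $s$, $\mathbb P_\mu$-almost surely.

If $\partial_x^jG(X_s,s)$ vanishes identically, then so does $\partial_x^{j+1}G(X_s,s)$. Otherwise the implicit function theorem would make $X$ continuously differentiable on some interval. By induction, $G(\cdot,s)$ is constant.

For $s>0$ we have $Y_s\in(0,1)^3$. As $x\to-\infty$, the functions $|g_i(x,Y_s)|$ then grow like $e^{-x/80}$, $e^{-x/18}$ and $e^{-x/20}$, while $f$ is affine. This forces $\pi_s=0$ and then $f_x=0$, a contradiction.

## 3 Proofs and auxiliary results

Write $\Delta=\Delta_n$ and $t_j=j\Delta$, and let $\bar X$ be the linear interpolation of the samples. Rounding the horizon changes the local scales by factors tending to one. We may therefore let $n$ run through any real sequence tending to infinity with $n/\Delta\in\mathbb N$. By passing to subsequences, we may also assume $h_n\to h$. Constants $C$ may change from line to line, $\|\cdot\|_p$ is the $L^p$-norm, and $\|\cdot\|$ is the supremum norm of a path.

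For a continuous path $x$, let $y[x]$ solve $\dot y=g(x_t,y)$ from $y_0$, and put

$$
J_t(x)=\int_0^tf(x_s,y[x]_s)\,ds,\qquad z[x]_t=z_0+x_t-x_0-J_t(x).
$$

### 3.1 Observable functionals of the input

Call a sequence of random variables *observable* if it differs by $o_{\mathbb P}(1)$ from an $\mathcal X_n$-measurable sequence. Truncating the latter shows:

$$
R_n\text{ observable and uniformly integrable}\quad\Longrightarrow\quad\big\|\mathbb E[R_n|\mathcal X_n]-R_n\big\|_1\to0.\tag{3.1}
$$

Transferring a likelihood expansion in this way is a familiar step, compare [8].

By (A3) and (A4), the strong mixing coefficients $\alpha$ of $\Phi$ decay exponentially under $\mathbb P$ and $\mathbb P_\mu$. We use Davydov's inequality $|\operatorname{Cov}(U,U')|\le8\alpha^{1/2}\|U\|_4\|U'\|_4$, see [5]. For continuous $F$, $T$-periodic in $t$ and of polynomial growth in $z$, it gives under both laws

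$$
\Big\|\int_s^{s+\ell}\big(F(t,Z_t)-\langle F\rangle\big)dt\Big\|_2\le C\sqrt\ell\qquad(s\ge0,\ \ell\ge1).\tag{3.2}
$$

Call $\psi(t,\tau,z)$ *admissible* if it is a finite sum of products $w(\tau)\psi_0(t,z)$, where $w$ is smooth on $[0,1]$, and $\psi_0$ is smooth, $T$-periodic in $t$, and bounded with all its derivatives. Put

$$
N_n(\psi)=n^{-1/2}\int_0^n\psi(t,t/n,Z_t)\,dW_t .
$$

By (3.2) and the martingale central limit theorem, $N_n(\psi)$ converges in law to $\mathcal N\big(0,\int_0^1\langle\psi^2\rangle d\tau\big)$.

Let $\tilde S$ be the signal with parameter $(\vartheta,T)+\delta_nh_n$. Uniformly on $[0,n]$,

$$
\tilde S(t)-S(t)=n^{-1/2}\big(s_h(t,t/n)+o(1)\big),\qquad\tilde S'(t)-S'(t)=O(n^{-1/2}).\tag{3.3}
$$

As in [10], Girsanov's theorem shows that the likelihood ratio of the continuous record is

$$
\exp\big(N_n(s_h/\sigma)-\tfrac12h^\top\mathcal Ih+o_{\mathbb P}(1)\big).\tag{3.4}
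$$

By (3.3), it is bounded in $L^2$.

For admissible $\psi$, put

$$
F_\psi=-\big(\partial_t+(S+b)\partial_z+\tfrac12\sigma^2\partial_z^2\big)\int_0^z\frac{\psi(t,\tau,z')}{\sigma(z')}\,dz'.
$$

Itô's formula gives

$$
N_n(\psi)=n^{-1/2}\int_0^nF_\psi(t,t/n,Z_t)\,dt+o_{\mathbb P}(1).\tag{3.5}
$$

Applying the operator in parentheses to $\psi$ yields a function with average zero. Differentiating $F_\psi$ in $z$, we obtain

$$
\langle\partial_zF_\psi\rangle=-\langle b'\psi\rangle/\sigma\qquad\text{if $\sigma$ is constant.}\tag{3.6}
$$

The next lemma allows any $\Delta_n\to0$. Its proof lets the mesh vanish before the window grows, an order of limits also used in [2].

**Lemma 3.1.** *Let $w(\tau)\psi(t,z)$ be an admissible product. If $\sigma$ is constant, assume $\langle b'\psi\rangle=0$. Then $N_n(w\psi)$ is observable.*

*Proof.* 1.) We first work under $\mathbb P_\mu$ on $[0,\ell]$, with $\ell\in T\mathbb N$ tending to infinity. Let $\check Z$ be $X-J(X)$ plus the constant for which $\ell^{-1}\int_0^\ell\check Z_t\,dt=\langle Z\rangle$. It depends only on $X|_{[0,\ell]}$. By (A2), $|y[X]_t-Y_t|\le Ce^{-\kappa t}$. Hence

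$$
\check Z_t=Z_t+\nu_\ell+\epsilon_t,\qquad\|\epsilon_t\|_p\le C_pe^{-\kappa t},
$$

where $\nu_\ell$ does not depend on $t$ and is $O_{\mathbb P_\mu}(\ell^{-1/2})$ by (3.2). Taylor expansion and (3.2) give, up to terms vanishing in probability,

$$
\ell^{-1/2}\int_0^\ell F_\psi(t,\check Z_t)\,dt=N_\ell(\psi)+\sqrt\ell\,\nu_\ell\,\langle\partial_zF_\psi\rangle,
$$

$$
\ell^{-1/2}\int_0^\ell(\sigma^2)'(\check Z_t)\big(\sigma^2(\check Z_t)\,dt-d[X]_t\big)=\sqrt\ell\,\nu_\ell\,\big\langle((\sigma^2)')^2\big\rangle .
$$

If $\sigma$ is constant, the last term of the first line vanishes by (3.6). Otherwise the average in the second line is positive, since $Z_t$ has full support, and we can eliminate $\nu_\ell$. In both cases $N_\ell(\psi)$ differs from a function of $X|_{[0,\ell]}$ by a term vanishing in probability.

The variables $N_\ell(\psi)$ are bounded in $L^8$, and bounded Lipschitz functions are dense in $L^4$. Given $\varepsilon>0$, we can thus fix $\ell\ge2$ and a bounded Lipschitz function $\Pi$ on $C[0,\ell]$ with $\|N_\ell(\psi)-\Pi(X)\|_4\le\varepsilon$ under $\mathbb P_\mu$.

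2.) Return to $\mathbb P$. For each complete block $[j\ell,(j+1)\ell]\subset[0,n]$ put

$$
N^{(j)}=\ell^{-1/2}\int_{j\ell}^{(j+1)\ell}\psi(t,Z_t)\,dW_t,\qquad U_j=N^{(j)}-\Pi(\bar X_{j\ell+\cdot}).
$$

The interpolation error on a block tends to zero in $L^4$, uniformly in $j$. By (A3), therefore, $\|U_j\|_4\le2\varepsilon$ for large $n$ and all $j\ge j_0$, where $j_0$ does not depend on $n$.

The variable $U_j$ depends only on $\Phi$ within distance $\Delta$ of its block. By Davydov's inequality, the variance of $\sqrt{\ell/n}\sum_jw(j\ell/n)U_j$ is at most $C\varepsilon^2+o(1)$, with $C$ independent of $\ell$. Moreover, $\sqrt{\ell/n}\sum_jw(j\ell/n)N^{(j)}-N_n(w\psi)\to0$ in $L^2$. So the distance from $N_n(w\psi)$ to $L^2(\mathcal X_n)$ is eventually at most $C\varepsilon$. ∎

*Proof of Theorem 2.3.* By Lemma 3.1, $N_n(s_h/\sigma)$ is observable. Apply (3.1) to (3.4). ∎

### 3.2 Perturbations that the samples cannot see

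From now on, $\sigma$ is constant. In Sections 3.2 and 3.3 we assume

$$
n\Delta\to\lambda<\infty,\qquad\Delta\ge n^{-3}.
$$

We will add small parabolas to $X$ between the sampling times. They leave the data unchanged but shift $Z$ through (1.2). This produces many densities with the same conditional expectation given $\mathcal X_n$, one of which will turn out to be observable.

Let $\Gamma^x(s,t)$ be the expression (2.1), evaluated along $(x,y[x])$ and with upper limit $t$ in the integral.

**Lemma 3.2.** *For continuous paths $x,x',\rho$,*

$$
J_t(x+\rho)-J_t(x)=\int_0^1\!\!\int_0^t\Gamma^{x+a\rho}(s,t)\,\rho_s\,ds\,da,\tag{3.7}
$$

$$
|y[x]_t-y[x']_t|\le C\int_0^te^{-\kappa(t-s)}e^{C(|x_s|+|x_s'|)}|x_s-x_s'|\,ds.\tag{3.8}
$$

*If $s,s'\le t\le t'$ and $|x|,|x'|\le K$ on $[0,t']$, then $|\Gamma^x(s,t)|\le Ce^{CK}$ and*

$$
|\Gamma^x(s,t)-\Gamma^{x'}(s',t')|\le Ce^{CK}\big(\|x-x'\|+|x_s'-x_{s'}'|+|s-s'|+e^{-\kappa(t-s)}\big).
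$$

*Proof.* Convexity of $V$ and (A2) give (3.8) and $|\Psi(t,s)|\le e^{-\kappa(t-s)}$. Variation of constants and Fubini's theorem give (3.7). By Duhamel's formula, the fundamental matrices along $x$ and $x'$ differ by at most $Ce^{CK}(t-s)e^{-\kappa(t-s)}\|x-x'\|$. Now change $t$ to $t'$, then $x$ to $x'$, and then $s$ to $s'$, using $\partial_s\Psi=-\Psi g_y$. ∎

Write $U_n\prec a_n$ if $\mathbb P(|U_n|>n^\varepsilon a_n)\to0$ for every $\varepsilon>0$. When time variables occur, the bound is meant to hold simultaneously for all their values. Put

$$
\xi=X-\bar X,\qquad A_j=\int_{t_j}^{t_{j+1}}\xi_t\,dt,\qquad\hat\Gamma_j=\Gamma^{\bar X}(t_j,n),\qquad\Xi_n(\tau)=\sqrt n\sum_{t_{j+1}\le n\tau}\hat\Gamma_jA_j .
$$

The $\hat\Gamma_j$ are $\mathcal X_n$-measurable and, by (A4), bounded in every $L^p$. Also by (A4), $e^{C\|\Phi\|}\prec1$ for every $C$. Gaussian tail bounds then show that $|X_{t_{j+1}}-X_{t_j}|\prec\Delta^{1/2}$, and that $\|\xi\|\le\Delta^{1/2}\log n$ with probability tending to one.

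For every $\varepsilon>0$, Lemma 3.2 therefore provides events $\Omega_n\in\mathcal X_n$ with $\mathbb P(\Omega_n)\to1$ on which

$$
|\hat\Gamma_j|\le n^\varepsilon,\qquad|\Gamma^x(s,t)-\hat\Gamma_j|\le n^\varepsilon\big(\Delta^{1/2}+e^{-\kappa(t-s)}\big)\tag{3.9}
$$

for all $s\in[t_j,t_{j+1}]$, all $t\in[s,n]$ and all paths with $\|x-\bar X\|\le2\Delta^{1/2}\log n$.

By the ergodic theorem, $t^{-1}\int_0^t\Gamma_s^2\,ds\to\gamma$ almost surely under $\mathbb P_\mu$. This event is invariant under the shift by $T$, so by (A3) it also has $\mathbb P$-probability one. Since $|\Gamma_s-\Gamma^X(s,n)|\prec e^{-\kappa(n-s)}$, we deduce from (3.9) that for continuous $w$

$$
\frac\Delta n\sum_{t_{j+1}\le n\tau}w(t_{j+1}/n)\,\hat\Gamma_j^2\longrightarrow\gamma\int_0^\tau w\quad\text{in probability, uniformly in }\tau.\tag{3.10}
$$

Let $\mathbb W$ be the law of $x_0+\sigma W$. The drift of $X$ is a non-anticipating functional of $X$, and it is locally bounded in time along every continuous path. Hence the law of $X$ on a finite interval $[0,H]$ is equivalent to $\mathbb W$ [16, Theorem 7.7]. Since $dZ=dX-f\,dt$, the Girsanov density $p_H$ satisfies

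$$
\sigma^2\log p_H=\int_0^Hf\,dX-\tfrac12\int_0^Hf^2dt+\int_0^H(S+b)\,dZ-\tfrac12\int_0^H(S+b)^2dt .
$$

Our perturbations will be anticipating, so we remove the stochastic integrals by Itô's formula, as in Clark's robust form of the filter [3]. With $\mathsf f(x,y)=\int_0^xf(x',y)\,dx'$ and $\mathsf b'=b$, this gives the version $\sigma^2\log p_H(x)=\mathsf A(x)+\mathsf B_S(z[x])$, where

$$
\begin{aligned}
\mathsf A(x)&=\big[\mathsf f(x_t,y[x]_t)\big]_0^H-\int_0^H\big(\mathsf f_y\,g+\tfrac{\sigma^2}2f_x+\tfrac12f^2\big)(x_t,y[x]_t)\,dt,\\
\mathsf B_S(z)&=\big[S(t)z_t+\mathsf b(z_t)\big]_0^H-\int_0^H\big(S'(t)z_t+\tfrac{\sigma^2}2b'(z_t)+\tfrac12(S(t)+b(z_t))^2\big)\,dt .
\end{aligned}\tag{3.11}
$$

Let $\tilde{\mathbb P}$ and $\tilde p_H$ correspond to the signal $\tilde S$ and the starting value $z_0+n^{-1/2}\zeta_n$, where $\zeta_n\to\zeta$. For smooth $v$ on $[0,1]$, put $v_j=v(t_{j+1}/n)$ and

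$$
\rho_t=-\tfrac12\sqrt n\,v_j\hat\Gamma_j\,(t-t_j)(t_{j+1}-t)\quad\text{on }[t_j,t_{j+1}],\qquad\rho_t=0\quad\text{for }t\ge n .
$$

Then $\|\rho\|\prec n^{-3/2}$, and direct calculation gives

$$
\int_{t_j}^{t_{j+1}}\!\rho\,dt=-\frac{\sqrt n\,\Delta^3}{12}v_j\hat\Gamma_j,\qquad\int_{t_j}^{t_{j+1}}\!\dot\rho^2dt=\frac{n\Delta^3}{12}v_j^2\hat\Gamma_j^2,\qquad-\int_0^n\dot\rho\,dX=\int_0^1v\,d\Xi_n.\tag{3.12}
$$

For $a\in\mathbb R$ and $H\ge n$ define

$$
R_H(a)=\exp\Big(-\frac a{\sigma^2}\int_0^n\dot\rho\,dX-\frac{a^2}{2\sigma^2}\int_0^n\dot\rho^2dt\Big)\frac{\tilde p_H(X+a\rho)}{p_H(X)} .
$$

With $\omega=\lambda^2\gamma/12$ and $u(\tau)=\zeta+\omega\int_0^\tau v$, set

$$
\Lambda_n(h,\zeta,v)=\frac1\sigma N_n(s_h+b'u)+\frac1{\sigma^2}\int_0^1v\,d\Xi_n,
$$

$$
Q(h,\zeta,v)=\frac1{\sigma^2}\int_0^1\big(\langle(s_h+b'u)^2\rangle+\omega v^2\big)\,d\tau .
$$

Thus $\Lambda_n$ is linear and $Q$ is quadratic in $(h,\zeta,v)$.

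**Proposition 3.3.**

*(i) $\mathbb E[R_n(1)|\mathcal X_n]=d\tilde{\mathbb P}|_{\mathcal X_n}/d\mathbb P|_{\mathcal X_n}$.*

*(ii) If arbitrary random variables $a_n$ converge in probability to a constant $a$, then*

$$
\log R_n(a_n)=\Lambda_n(h,\zeta,av)-\tfrac12Q(h,\zeta,av)+o_{\mathbb P}(1).
$$

*(iii) The sequence $R_n(1)$ is uniformly integrable, and $\Lambda_n(h,\zeta,v)$ converges in law to $\mathcal N(0,Q(h,\zeta,v))$.*

*Proof.* 1.) The path $\rho$ depends only on the samples and vanishes on the grid. Under $\mathbb W$, given the samples, $\xi$ consists of independent Brownian bridges. The Cameron–Martin formula for these bridges shows that $R_n(1)$ is the density, with respect to $\mathbb P$, of the law of $X-\rho$ under $\tilde{\mathbb P}$ on $[0,n]$. Since $X-\rho$ and $X$ have the same samples, (i) follows.

2.) The external variable entering $\tilde p_n(X+a_n\rho)$ is $Z+a_n\rho+\phi$, where

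$$
\phi_t=n^{-1/2}\zeta_n-J_t(X+a_n\rho)+J_t(X).
$$

By (3.7), (3.9) and (3.12), up to an error $\prec n^{-1/2}$,

$$
\sqrt n\,\phi_t=\zeta_n+a_n\frac{(n\Delta)^2}{12}\cdot\frac\Delta n\sum_{t_{j+1}\le t}v_j\hat\Gamma_j^2 .
$$

Let $u$ be the function associated with $(\zeta,av)$, and put $\bar\phi_t=n^{-1/2}u(t/n)$. Then

$$
\|\phi-\bar\phi\|=o_{\mathbb P}(n^{-1/2}),\qquad\int_0^n|(\phi-\bar\phi)'|\,dt=O_{\mathbb P}(n^{-1/2}).\tag{3.13}
$$

The first statement follows from (3.10). For the second, restrict to the event where $|a_n|\le|a|+1$ and $\|\rho\|\le1$. On this event, (3.8), (A4) and $\|\rho_t\|_p\le C_pn^{-3/2}$ bound the expectation of $|\dot\phi_t|$ by $Cn^{-3/2}$.

3.) By (3.8) and (3.11), both

$$
\mathsf A(X+a_n\rho)-\mathsf A(X)\qquad\text{and}\qquad\mathsf B_{\tilde S}(Z+a_n\rho+\phi)-\mathsf B_{\tilde S}(Z+\phi)
$$

are $\prec n\cdot n^{-3/2}$. By (3.3), (3.13) and Taylor expansion,

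$$
\mathsf B_{\tilde S}(Z+\phi)-\mathsf B_{\tilde S}(Z+\bar\phi)=-\int_0^n(\phi-\bar\phi)\,dU+o_{\mathbb P}(1),
$$

where

$$
U_t=\int_0^t\big(S'+\tfrac{\sigma^2}2b''+(S+b)b'\big)ds=\big[S(s)+b(Z_s)\big]_0^t-\sigma\int_0^tb'(Z_s)\,dW_s .
$$

The processes $\tau\mapsto n^{-1/2}U_{n\tau}$ are tight in $C[0,1]$. Given $\varepsilon>0$, they are therefore, with probability at least $1-\varepsilon$, within $\varepsilon$ of a function with Lipschitz constant $K_\varepsilon$. Integrating the difference by parts and using (3.13), we bound the integral against $dU$ by $K_\varepsilon\,o_{\mathbb P}(1)+\varepsilon\,O_{\mathbb P}(1)$. It thus vanishes in probability.

4.) As $\bar\phi$ is deterministic, we can now return to Itô integrals. Put

$$
w_t=\tilde S(t)-S(t)+b(Z_t+\bar\phi_t)-b(Z_t)=n^{-1/2}\big(s_h+b'u+o(1)\big),
$$

where the remainder is uniform. Then

$$
\mathsf B_{\tilde S}(Z+\bar\phi)-\mathsf B_S(Z)=\sigma\int_0^nw\,dW-\tfrac12\int_0^nw^2dt+\int_0^n\big(\tilde S+b(Z+\bar\phi)\big)\,d\bar\phi .
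$$

The last integral is $O_{\mathbb P}(n^{-1/2})$. By (3.10) and (3.12), $\int\dot\rho^2\to\omega\int v^2$. Together with (3.2), this proves (ii) up to the term $(a_n-a)\sigma^{-2}\int v\,d\Xi_n$. In particular, (ii) holds for $a_n\equiv a$.

5.) Suppose first that $\tilde{\mathbb P}=\mathbb P$. Both $R_n(1)$ and $R_n(-1)$ have mean one, and

$$
\log R_n(\pm1)=\pm\Lambda_n(0,0,v)-\tfrac12Q(0,0,v)+o_{\mathbb P}(1).
$$

By Markov's inequality, $\Lambda_n(0,0,v)$ is tight. Hence $\int v\,d\Xi_n$ is tight, which completes the proof of (ii).

Evaluating $R_n(1)$ at $X-\rho$ gives $1/R_n(-1)$. By step 1,

$$
\mathbb E\big[R_n(1);\,R_n(1)>K\big]=\mathbb P\big(R_n(-1)<1/K\big),
$$

which is uniformly small for large $K$. Thus the law of $X-\rho$ under $\mathbb P$ is contiguous to that of $X$ under $\mathbb P$.

In general, the drifts of $X$ under $\tilde{\mathbb P}$ and $\mathbb P$ differ by at most $Cn^{-1/2}$, so its laws on $[0,n]$ are contiguous. Consequently the law of $X-\rho$ under $\tilde{\mathbb P}$ is contiguous to that of $X$ under $\mathbb P$. This means that $R_n(1)$ is uniformly integrable.

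We conclude with Le Cam's argument for deducing normality from contiguity [15]. Apply the above to all multiples of $(h,\zeta,v)$. Every limit point $\Lambda$ of $\Lambda_n$ in law then satisfies $\mathbb E\exp(c\Lambda-c^2Q/2)=1$ for all real $c$. So $\Lambda\sim\mathcal N(0,Q)$. ∎

### 3.3 The reconstruction error

We now show that $\Xi_n$ describes the error made in reconstructing $Z$ from the samples. We begin with a rough bound.

**Lemma 3.4.** *Let $\varphi(t,x,y,z)$ and its first derivatives be bounded by $Ce^{C(|x|+|z|)}$. For $p\ge2$ and $0\le s\le n-1$,*

$$
\Big\|\sup_{s\le t\le s+1}\Big|\int_s^t\varphi(t',\Phi_{t'})\,\xi_{t'}\,dt'\Big|\,\Big\|_p\le C_p\Delta.\tag{3.14}
$$

*Moreover, for $s\le t\le n$,*

$$
\|Y_t-y[\bar X]_t\|_p\le C_p\Delta,\qquad\big\|[J(X)-J(\bar X)]_s^t\big\|_p\le C_p\Delta(1+t-s).
$$

*Proof.* On $[t_j,t_{j+1}]$, both $\xi_t$ and $\Phi_t-\Phi_{t_j}$ have $L^p$-norm $O(\Delta^{1/2})$. Freezing $\varphi$ at $t_j$ and dropping incomplete intervals therefore costs $O(\Delta)$. It remains to bound partial sums of $\varphi(t_j,\Phi_{t_j})A_j$, where

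$$
A_j=\int_{t_j}^{t_{j+1}}(t_j+\Delta/2-t)\,dX_t .
$$

The drift contributes $O(\Delta)$. So does the martingale part, by the Burkholder–Davis–Gundy inequality. This proves (3.14).

Let $U_t=\int_0^t\big(g(X,Y)-g(\bar X,Y)\big)ds$. By Taylor expansion and (3.14), its oscillation on a unit interval is $O(\Delta)$ in $L^p$. We have $Y_t-y[\bar X]_t=\int_0^t\tilde\Psi(t,s)\,dU_s$, where $\tilde\Psi$ is the fundamental matrix for the average of $g_y(\bar X_t,\cdot)$ over the segment from $y[\bar X]_t$ to $Y_t$. By (A2), $|\tilde\Psi(t,s)|\le e^{-\kappa(t-s)}$. Integrating by parts on each unit interval and summing gives the bound for $Y$. The same splitting of $f(X,Y)-f(\bar X,y[\bar X])$ gives the bound for $J$. ∎

**Lemma 3.5.** *There is a law $\mathbb P^\circ$ for $X|_{[0,n]}$ under which, given the samples, $\xi$ consists of independent Brownian bridges with variance parameter $\sigma^2$, and for which the relative entropy satisfies $\mathrm{KL}(\mathbb P\,|\,\mathbb P^\circ)\le Cn^{1/3}$.*

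*Proof.* Put $\ell=n^{2/3}$ and $\bar Z=z[\bar X]$. Let $\check Z_j=\bar Z_{t_j}$ if $t_j\le\ell$, and otherwise let

$$
\check Z_j=\bar Z_{t_j}-\frac1\ell\int_{t_j-\ell}^{t_j}\big(\bar Z_s-\langle Z\rangle\big)\,ds .
$$

The error $\check Z_j-Z_{t_j}$ involves only increments of $\bar Z-Z$ over distances at most $\ell$, and an average of $Z-\langle Z\rangle$. By Lemma 3.4 and (3.2),

$$
\|\check Z_j-Z_{t_j}\|_2\le C\big(\Delta^{1/2}+\ell\Delta+\ell^{-1/2}\big)\le Cn^{-1/3}.
$$

Under $\mathbb P^\circ$, let $X$ have volatility $\sigma$ and, on $[t_j,t_{j+1})$, the drift $f(X_{t_j},y[\bar X]_{t_j})+S(t_j)+b(\check Z_j)$. This drift is constant on the interval and depends only on the samples up to $t_j$, which gives the bridge property. It differs from the true drift by $O(n^{-1/3})$ in $L^2(\mathbb P)$. By Girsanov's theorem, the relative entropy is $(2\sigma^2)^{-1}$ times the expected integral of the squared difference. ∎

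**Lemma 3.6.** *There is an $\mathcal X_n$-measurable process $\hat Z$ such that*

$$
\big|Z_t-\hat Z_t-\xi_t+n^{-1/2}\,\Xi_n(t/n)\big|\prec n^{-5/6}.
$$

*Furthermore, $|\Xi_n(\tau)-\Xi_n(\tau')|\prec n^{1/6}\big(|\tau-\tau'|+1/n\big)^{1/2}$.*

*Proof.* We use McDiarmid's inequality [17]. It states that a function of independent variables, which changes by at most $d_j$ when the $j$-th variable is changed, deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum d_j^2)$.

Fix the samples, and fill the gaps with independent Brownian bridges, each conditioned to have supremum norm at most $\Delta^{1/2}\log n$. Under this product law, let $m_i$ be the mean of

$$
\mathsf R_i=J_{t_i}(\bar X+\xi)-\sum_{j<i}\hat\Gamma_jA_j .
$$

Set $\hat Z_t=z_0+\bar X_t-x_0-m_i$ on $[t_i,t_{i+1})$.

Suppose that the samples lie in $\Omega_n$. By (3.7) and (3.9), changing bridge $j<i$ changes $\mathsf R_i$ by at most

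$$
d_j=2\Delta^{3/2}(\log n)\,n^\varepsilon\big(\Delta^{1/2}+e^{-\kappa(t_i-t_{j+1})}\big).
$$

We have $\sum_jd_j^2\le Cn^{3\varepsilon}(n\Delta^3+\Delta^2)\le Cn^{3\varepsilon-2}$. Hence $|\mathsf R_i-m_i|>n^{-5/6+2\varepsilon}$ has probability at most $2\exp(-n^{1/3+\varepsilon}/C)$.

The summands of $\Xi_n$ are centred by symmetry and bounded by $n^{1/2+\varepsilon}\Delta^{3/2}\log n$. The same probability bound therefore applies to

$$
|\Xi_n(t_i/n)-\Xi_n(t_{i'}/n)|>n^{1/6+2\varepsilon}\big(|t_i-t_{i'}|/n\big)^{1/2}.
$$

Let $E$ be the union of these $O(n^8)$ events, intersected with $\Omega_n\cap\{\|\xi\|\le\Delta^{1/2}\log n\}$. Then $\mathbb P^\circ(E)\le\exp(-n^{1/3+\varepsilon}/C)$ for large $n$. The entropy inequality [14, Appendix 1] and Lemma 3.5 give

$$
\mathbb P(E)\le\frac{\log2+\mathrm{KL}(\mathbb P\,|\,\mathbb P^\circ)}{\log(1/\mathbb P^\circ(E))}\longrightarrow0 .
$$

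Since $J_t(X)-J_{t_i}(X)\prec\Delta$ on $[t_i,t_{i+1}]$, both claims follow. ∎

**Proposition 3.7.** *If $v'=c_h+ku$ and $v(1)=0$, then $\Lambda_n(h,\zeta,v)$ is observable.*

*Proof.* Put $\psi=s_h+b'u$ and $F=F_\psi$. In (3.5), compare $F(t,t/n,Z_t)$ with the $\mathcal X_n$-measurable quantity $F(t,t/n,\hat Z_t)$.

By Lemma 3.6, $\|Z-\hat Z\|\prec n^{-1/3}$, so the second order Taylor remainder contributes a term $\prec n^{1/2-2/3}$. In the first order term, the error from Lemma 3.6 contributes a term $\prec n^{1/2-5/6}$, and $\xi$ contributes $O_{\mathbb P}(\sqrt n\,\Delta)$ by (3.14). Modulo observable terms, $N_n(\psi)$ thus equals

$$
-\frac1n\int_0^n\partial_zF(t,t/n,Z_t)\,\Xi_n(t/n)\,dt .
$$

Divide $[0,n]$ into intervals of length between $\sqrt n$ and $2\sqrt n$. On each of them, freeze $t/n$ by Lemma 3.6, and then replace $\partial_zF$ with its average by (3.2). Both steps cause errors $\prec n^{1/6-1/4}$. By (3.6), $\langle\partial_zF\rangle=-(c_h+ku)/\sigma$. Modulo observable terms, we obtain

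$$
\sigma^2\Lambda_n=\int_0^1(c_h+ku)\,\Xi_n\,d\tau+\int_0^1v\,d\Xi_n=\int_0^1(c_h+ku-v')\,\Xi_n\,d\tau+v(1)\,\Xi_n(1)=0 .
$$

This proves the claim. ∎

### 3.4 Local Asymptotic Normality for constant volatility

*Proof of Theorem 2.1.* 1.) Let $\lambda<\infty$ and $\Delta\ge n^{-3}$. For later use we keep $\zeta$ arbitrary. Note that $r^2=k\omega$. Put $\alpha_0=c_0+k\zeta$, $\alpha_1=c_1$ and $\alpha(\tau)=\alpha_0+\alpha_1\tau$, and define

$$
q(\tau)=\frac{\alpha_0\cosh(r(1-\tau))+\alpha_1r^{-1}\sinh(r\tau)}{\cosh r},\qquad v(\tau)=-\int_\tau^1q,
$$

with $q=\alpha$ if $r=0$. Then $q(0)=\alpha_0$ and $q'=\alpha_1+r^2v$. It follows that $v'=q=c_h+ku$, and clearly $v(1)=0$. By Propositions 3.3 and 3.7 and by (3.1),

$$
\log\frac{d\tilde{\mathbb P}|_{\mathcal X_n}}{d\mathbb P|_{\mathcal X_n}}=\Lambda_n(h,\zeta,v)-\tfrac12Q(h,\zeta,v)+o_{\mathbb P}(1).\tag{3.15}
$$

Here $\Lambda_n$ is observable and asymptotically $\mathcal N(0,Q)$. It is linear in $(h,\zeta)$ because $v$ is.

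Completing the square gives

$$
Q=h^\top\mathcal Ih-\frac1{\sigma^2k}\int_0^1\big(c_h^2-q^2-r^2v^2\big)\,d\tau .
$$

Since $r^2v=(q-\alpha)'$, integration by parts yields $\int r^2v^2=\int(\alpha-q)q$. Evaluating $\int\alpha q$, we find

$$
Q=h^\top\mathcal Ih-\frac1{\sigma^2k}\Big((\mathsf Ch)^\top M(0)\,\mathsf Ch-(\alpha_0,\alpha_1)M(r)(\alpha_0,\alpha_1)^\top\Big).\tag{3.16}
$$

For $\zeta=0$ this is $h^\top\mathcal I_\lambda h$. The quadratic form of $M(0)-M(r)$ equals $\int(\alpha-q)^2+r^2\int v^2$, which for $r>0$ vanishes only if $\alpha=0$.

2.) If $\lambda=0$, then $Q(0,0,v)=0$, so $\Lambda_n(0,0,v)\to0$ in probability. By step 1, the score $\Lambda_n(h,0,0)$ of the continuous record is observable. It is then also observable from any finer grid. Applying this to the subgrid of mesh $\Delta\lceil n^{-2}/\Delta\rceil$, and using (3.1) and (3.4), removes the restriction $\Delta\ge n^{-3}$.

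3.) Let $\lambda=\infty$, and put $Q_\infty=h^\top\mathcal I_\infty h$. By Lemma 3.1, $\sigma^{-1}N_n(s_h-c_hb'/k)$ has an $\mathcal X_n$-measurable approximation $\Sigma_n$, which we can choose linear in $h$. Its asymptotic variance and its asymptotic covariance with $N_n(s_h/\sigma)$ both equal $Q_\infty$.

Let $\mathcal L_n$ be the likelihood ratio of the samples, and let $(\mathcal L,\Sigma)$ be a limit point in law of $(\mathcal L_n,\Sigma_n)$. The sequence $\mathcal L_n$ is bounded in $L^2$. By (3.4) and Le Cam's third lemma,

$$
\mathbb E[\mathcal L\,|\,\Sigma]=\exp(\Sigma-Q_\infty/2).
$$

For any $\lambda'\in(0,\infty)$, step 1 applies to the refined grid of mesh $\Delta/\lceil n\Delta/\lambda'\rceil$. Since $\mathcal L_n$ is the conditional expectation of the refined likelihood ratio, Jensen's inequality gives $\mathbb E\sqrt{\mathcal L}\ge\exp(-h^\top\mathcal I_{\lambda'}h/8)$. Letting $\lambda'\to\infty$ and using $\gamma>0$, we get

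$$
\mathbb E\sqrt{\mathcal L}\ge e^{-Q_\infty/8}=\mathbb E\sqrt{\mathbb E[\mathcal L\,|\,\Sigma]} .
$$

Strict concavity of the square root forces $\mathcal L=\exp(\Sigma-Q_\infty/2)$. Hence $\log\mathcal L_n=\Sigma_n-Q_\infty/2+o_{\mathbb P}(1)$. ∎

### 3.5 Records of unlimited length

On an unlimited horizon, even a tiny residual shift of $Z$ eventually matters. We therefore tune the amplitude of the perturbation so that the shift is cancelled exactly.

*Proof of Theorem 2.2.* Assume $\eta_\Delta\to\eta$. Fix $\lambda\in(0,\infty)$ and put

$$
n=\Delta\lceil\lambda/\Delta^2\rceil,\qquad h_n=0,\qquad\zeta_n=\eta_\Delta\sqrt{n\Delta}\longrightarrow\zeta=\eta\sqrt\lambda .
$$

Let $H\ge n$ be an arbitrary sequence of finite horizons, and write $\mathcal L_H=\mathcal L_H(\eta_\Delta)$.

1.) Let $v^{(1)}$ be the function constructed in Section 3.4. Put

$$
v(\tau)=-\frac{r\cosh(r(1-\tau))}{\omega\sinh r},\qquad v^{(2)}=\zeta v .
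$$

Then $\omega\int_0^1v=-1$, and the function associated with $(\zeta,v^{(2)})$ is $u^{(2)}(\tau)=\zeta\sinh(r(1-\tau))/\sinh r$. By (3.16) and direct integration,

$$
Q(0,\zeta,v^{(1)})=\eta^2\mathcal K\tanh r,\qquad Q(0,\zeta,v^{(2)})=\eta^2\mathcal K\coth r .
$$

The triples $(0,\zeta,v^{(1)})$ and $(0,0,v^{(2)}-v^{(1)})$ are orthogonal for $Q$, since their product is $\sigma^{-2}\big[v^{(1)}(u^{(2)}-u^{(1)})\big]_0^1=0$.

Let $R^{(i)}$ be the density $R_n(1)$ built from $v^{(i)}$. By Proposition 3.3, $\|R^{(2)}-R^{(1)}\|_1$ converges to the $L^1$-distance between two unit normal densities whose means differ by $Q(0,0,v^{(2)}-v^{(1)})^{1/2}$. Therefore

$$
\lim_{\Delta\to0}\|R^{(2)}-R^{(1)}\|_1\le|\eta|\sqrt{\mathcal K(\coth r-\tanh r)}=:\varepsilon(\lambda).\tag{3.17}
$$

By Proposition 3.7 and (3.1), we also have $\|R^{(1)}-\mathcal L_n\|_1\to0$.

2.) Build $\rho$ from $v$, and put

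$$
\chi_x(a)=-\sqrt n\,\big(J_H(x+a\rho)-J_H(x)\big),\qquad K=1+4\sup|\zeta_n| .
$$

We have $\chi_X'(a)=-\sqrt n\int_0^n\Gamma^{X+a\rho}(s,H)\rho_s\,ds$. By (A2) and (A4), replacing $H$ with $n$ changes $\Gamma^{X+a\rho}(s,H)$ by a term $\prec e^{-\kappa(n-s)}$. Hence (3.9), (3.10) and (3.12) give

$$
\sup_{|a|\le K}|\chi_X'(a)+1|\to0\quad\text{in probability.}
$$

Let $G$ be the set of paths for which this supremum is less than $1/2$. For $x\in G$ there is a unique $a(x)\in[-K,K]$ with $\chi_x(a(x))=-\zeta_n$. It satisfies $|a(x)|\le2|\zeta_n|$, and $a(X)\to\zeta$ in probability.

The map $x\mapsto x+a(x)\rho$ preserves all samples, and it is injective on $G$. Indeed, two paths in $G$ with the same image have the same samples, so they are of the form $x$ and $x+s\rho$ with $|s|<K$. They also have the same value of $J_H$. Thus $\chi_x(s)=0$, and so $s=0$.

The intersection of $G$ with each line $x+\mathbb R\rho$ is open. On it we have $\chi_x(s+a(x+s\rho))=\chi_x(s)-\zeta_n$, so the derivative of the map along the line is $\chi_x'(0)/\chi_x'(a(x))$. Under $\mathbb W$, given the line, the position on it is Gaussian. The one-dimensional change of variables formula now gives

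$$
\mathcal L_H\ge\mathbb E[R^*|\mathcal X_{\Delta,H}],\qquad R^*=1_G(X)\,\frac{\chi_X'(0)}{\chi_X'(a(X))}\,R_H(a(X)).\tag{3.18}
$$

This is an inequality because the map need not be onto.

3.) Let $\tilde Y,\tilde Z$ be the variables entering $\tilde p_H(X+a(X)\rho)$. By the choice of $a(X)$, we have $\tilde Z_H=Z_H$. By (3.8), $\epsilon_n:=|\tilde Y_n-Y_n|\prec n^{-3/2}$. The adjustable variable is unperturbed on $[n,H]$, so on this interval

$$
|\tilde Y_t-Y_t|\le\epsilon_ne^{-\kappa(t-n)},\qquad|\tilde Z_t-Z_t|\le C\epsilon_n\int_t^\infty e^{-\kappa(s-n)}e^{C|X_s|}\,ds .
$$

Inserting these bounds in (3.11) and using (A4), we find that $\log R_H(a(X))-\log R_n(a(X))=\epsilon_nO_{\mathbb P}(1)$, uniformly in $H$. Proposition 3.3(ii) now shows that $R^*-R^{(2)}\to0$ in probability.

Since $R^{(2)}$ is uniformly integrable and $\mathbb ER^*\le1=\mathbb ER^{(2)}$, this convergence holds in $L^1$. The two sides of the inequality in (3.18) then have asymptotically equal means, so their difference tends to zero in $L^1$. The sequence $H$ was arbitrary, and step 1 yields

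$$
\limsup_{\Delta\to0}\ \sup_{n\le H<\infty}\|\mathcal L_H-\mathcal L_n\|_1\le\varepsilon(\lambda).\tag{3.19}
$$

By martingale convergence and Fatou's lemma, the supremum may include $H=\infty$.

4.) By (3.15),

$$
\log\mathcal L_n(\eta_\Delta)=\eta\,\Sigma_\Delta^\lambda-\tfrac12\eta^2\mathcal K\tanh r+o_{\mathbb P}(1),
$$

where $\Sigma_\Delta^\lambda$ does not depend on $\eta$ and converges in law to $\mathcal N(0,\mathcal K\tanh r)$. These limit laws form a tight family, and $\varepsilon(\lambda)\to0$ as $\lambda\to\infty$.

The horizon in the theorem eventually exceeds $n$. By (3.19),

$$
\log\mathcal L_H(\eta_\Delta)-\eta\,\Sigma_\Delta^\lambda+\tfrac12\eta^2\mathcal K
$$

therefore vanishes in probability when first $\Delta\to0$ and then $\lambda\to\infty$. Using this also for $\eta_\Delta\equiv1$ proves the first assertion, with $\mathcal S_\Delta=\log\mathcal L_H(1)+\mathcal K/2$.

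5.) Let $b(z)=-\beta z$. If $(X,Y,Z)$ solves (1.1) with signal $S+m$, then $(X,Y,Z-m/\beta)$ solves it with signal $S$. For the law of $X$, adding $m$ to the signal is thus the same as subtracting $m/\beta$ from $z_0$. Since $k=\beta^2$, the second assertion follows. ∎

**Remark 3.8.** We have used that the input is one-dimensional in (3.5) and (3.11), and we have used (A2) throughout. The results therefore do not cover multidimensional input or the rotor chains of [10, Example 1.2], whose internal dynamics do not contract.

## References

[1] P. J. Brockwell, V. Ferrazzano, C. Klüppelberg: High frequency sampling of a continuous-time ARMA process. arXiv:1104.0554.

[2] Y. Cheng: Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780.

[3] J. M. C. Clark: The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*, Sijthoff & Noordhoff, 1978.

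[4] R. A. Davis, W. T. M. Dunsmuir: Maximum likelihood estimation for MA(1) processes with a root on or near the unit circle. *Econometric Theory* 12 (1996).

[5] P. Doukhan: *Mixing: Properties and Examples.* Springer, 1994.

[6] D. Florens-Zmirou: Approximate discrete-time schemes for statistics of diffusion processes. *Statistics* 20 (1989).

[7] M. Fukasawa, T. Ogihara: Malliavin calculus techniques for local asymptotic mixed normality and their application to degenerate diffusions. arXiv:2005.14599.

[8] A. Gloter, E. Gobet: LAMN property for hidden processes: the case of integrated diffusions. arXiv:0707.0257.

[9] E. Gobet: LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* 38 (2002).

[10] S. Holbach: Local asymptotic normality for shape and periodicity of a signal in the drift of a degenerate diffusion with internal variables. arXiv:1903.03440.

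[11] S. Holbach: Positive Harris recurrence for degenerate diffusions with internal variables and randomly perturbed time-periodic input. arXiv:1907.13585.

[12] R. Höpfner: Polynomials under Ornstein-Uhlenbeck noise and an application to inference in stochastic Hodgkin-Huxley systems. arXiv:2003.13531.

[13] R. Höpfner, E. Löcherbach, M. Thieullen: Ergodicity and limit theorems for degenerate diffusions with time periodic drift. Application to a stochastic Hodgkin-Huxley model. arXiv:1503.01648.

[14] C. Kipnis, C. Landim: *Scaling Limits of Interacting Particle Systems.* Springer, 1999.

[15] L. Le Cam, G. L. Yang: *Asymptotics in Statistics: Some Basic Concepts.* 2nd ed., Springer, 2000.

[16] R. S. Liptser, A. N. Shiryaev: *Statistics of Random Processes I.* 2nd ed., Springer, 2001.

[17] C. McDiarmid: On the method of bounded differences. In *Surveys in Combinatorics 1989*, Cambridge University Press, 1989.
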